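# EXACT ALMOST SURE RATES FOR RANDOM APPROXIMATIONS OF ARBITRARY CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex body $K\subset\mathbb R^d$, $d\ge2$, is approximated from $n$ independent, uniformly distributed points, boundary points, sections, projections or supporting halfspaces. For small $\varepsilon$, the probability that the Hausdorff error $\Delta_n$ exceeds $\varepsilon$ is bounded from both sides in terms of local packing numbers. The bounds agree up to constant factors and an arbitrarily small relative change of $n$. For every $K$ they yield a sequence $\psi(n)$, defined by these packing numbers, with $\limsup\Delta_n/\psi(n)=1$ almost surely. In particular, $\log n$ can be replaced by $\log\log n$ in all the rates that Dümbgen and Walther obtained for general $K$, and the exact constants are found. Under a $C^2$ assumption the rescaled error converges almost surely to an explicit limit.

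CONVEX BODY; HAUSDORFF DISTANCE; ITERATED LOGARITHM; PACKING NUMBERS; RANDOM FLATS

MSC: PRIMARY 60D05; SECONDARY 52A22, 60F15

## 1. Introduction

Let $K\subset\mathbb R^d$, $d\ge 2$, be a convex body, that is, a compact convex set with interior points. We study the Hausdorff distance $\Delta_n:=d_H(K,\hat K_n)$ in two situations.

- I: $\hat K_n$ is the convex hull of $n$ independent random points or sections of $K$.
- II: $\hat K_n$ is the intersection of $n$ independent random halfspaces or cylinders circumscribed about $K$.

Theorem 1 of Dümbgen and Walther (1996) bounds the tail of such an error by a packing number of $\partial K$ times the largest probability of missing a small ball. It gives $\Delta_n=O((\log n/n)^{1/m})$ almost surely for every $K$. Here $m=d$ for points in $K$, $m=d-1$ for boundary points and supporting halfspaces, and $m=1$ for hyperplane sections and for the shadows considered by Small (1991). Faster rates follow under smoothness assumptions. Brunel (2019) gives uniform deviation inequalities for random points, again with a logarithmic factor for general $K$.

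Sharp results are available for random points in special bodies. Bárány (1989) gives the order of $\mathbb E\Delta_n$ for smooth bodies and polytopes. For points on a positively curved $C^3$ boundary, Glasauer and Schneider (1996) find the limit in probability, and Sonnleitner (2025) finds a Gumbel law under the optimal density. The latter paper also announces work of Calka and Yukich on interior points. In the plane, limit laws are due to Bräker, Hsing and Bingham (1998) for smooth bodies and polygons, and to Prochno, Schütt, Sonnleitner and Werner (2025) for points on the boundary of a polygon.

Here we determine the almost sure rate, constant included, with no assumption on $\partial K$. Theorem 1 in Section 2 replaces the inequality of Dümbgen and Walther by matching upper and lower bounds. Their inequality allows arbitrary random sets. Ours is restricted to independent sampling schemes, which include the five above as well as sections and projections of every intermediate dimension. Theorem 2 derives a sequence $\psi(n)$ such that
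$$\limsup_{n\to\infty}\Delta_n/\psi(n)=1\quad\text{almost surely.}$$
In general $\psi$ is given by packing numbers of caps. In Problem I we evaluate it in closed form if $K$ has a vertex or a $C^2$ boundary. Section 3 carries everything over to Problem II. For example, if the unit cube in $\mathbb R^3$ is reconstructed from its shadows in $n$ uniform directions, then $\limsup n\Delta_n/\log\log n=\pi/(4\sqrt2)$ almost surely.

Several ideas are borrowed. Local packing numbers go back to Le Cam (1973), and bounds for covering times through well separated targets to Matthews (1988). The principle that substantially overlapping convex sets engulf each other after dilation underlies the cap coverings of Bárány and Larman (1988). Nets of normal directions appear in Dudley (1974). Related questions about the largest holes in a random sample are treated by Janson (1987) and Peres and Yang (2026). The main steps here are a polynomial engulfing estimate for flats, which lets the second moment method reach the exact exponent, and a stability property of caps.

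Section 4 contains the proofs.

## 2. Results for Problem I

We assume that $0$ is an interior point of $K$. Write $B(x,r)$ for closed balls, $S$ for the unit sphere, $h(K,\cdot)$ for the support function, $\mathrm{Leb}$ for Lebesgue measure of the appropriate dimension, and $H_{d-1}$ for Hausdorff measure.

For compact convex $A$ and $1\le k\le d$ let
$$Q_k(A):=\mathbb E\,\mathrm{Leb}(\pi A),$$
where $\pi$ is the orthogonal projection onto a uniformly distributed $k$-dimensional subspace. Let $[A]$ be the set of flats of codimension $k$ that meet $A$. Let $\mu_k$ be the motion invariant measure on such flats with $\mu_k[A]=Q_k(A)$.

We consider two schemes, each with an integer parameter $m$.

**(I.1)** Let $1\le m\le d$, and fix a convex body $K_0\supset K$. The observations are independent flats $G_i$ of codimension $m$ with law $\mu_m(\cdot\cap[K_0])/Q_m(K_0)$, and $\hat K_n:=\mathrm{conv}\bigcup_{i\le n}(K\cap G_i)$. Uniform points in $K$ correspond to $m=d$ and $K_0=K$. Hyperplane sections correspond to $m=1$.

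**(I.2)** The observations are independent uniform points $X_i$ on $\partial K$, and $\hat K_n:=\mathrm{conv}\{X_1,\dots,X_n\}$. Here $m:=d-1$.

We put $\Delta_n=\infty$ if $\hat K_n$ is empty. For $u\in S$ define the cap
$$K(u,w):=\{x\in K:\langle x,u\rangle\ge h(K,u)-w\},$$
and let $E_\varepsilon(u)$ be the event that a single observation meets $K(u,\varepsilon)$. Call such an event *missed* by a sample if it occurs for none of its members. Since $\Delta_n=\max_{u\in S}(h(K,u)-h(\hat K_n,u))$,
$$\Delta_n>\varepsilon\iff\text{some }E_\varepsilon(u)\text{ is missed by the first }n\text{ observations.}\tag{1}$$

A family of events is *$p$-separated* if each has probability at most $p$ and any two have a symmetric difference of probability greater than $p/2$. Let $D(\varepsilon,p)$ be the largest size of a $p$-separated subfamily of $\{E_\varepsilon(u):u\in S\}$, and define
$$W(\varepsilon,t):=\sup_{p>0}D(\varepsilon,p)e^{-tp}.$$

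**Theorem 1.** *Consider (I.1) or (I.2) with an arbitrary convex body $K$, and let $\lambda>1$. There are constants $C<\infty$ and $a=a(d)>0$ such that, for all sufficiently small $\varepsilon>0$ and all $n\ge1$,*

[a] $\quad C^{-1}\min\{1,W(\varepsilon,\lambda n)\}\le\mathbf P\{\Delta_n>\varepsilon\}\le C\,W(\varepsilon,n/\lambda)$,

[b] $\quad\mathbf P\{\Delta_n\le\varepsilon\}\le C\,W(\varepsilon,\lambda n)^{-a}$.

*The constant $C$ and the range of $\varepsilon$ depend only on $\lambda$, $K$ and the scheme.*

For $t\ge3$ let
$$\psi(t):=\sup\{\varepsilon\in(0,\varepsilon_0]:W(\varepsilon,t)\ge1/\log t\}.$$
Here $\varepsilon_0$ is a small constant, whose value does not affect $\psi(t)$ for large $t$.

**Theorem 2.** *In (I.1) and (I.2), for every convex body $K$,*
$$\limsup_{n\to\infty}\Delta_n/\psi(n)=1\quad\text{almost surely.}$$

Both theorems remain true, with the same proofs, if the law of an observation is multiplied by a density bounded away from $0$ and $\infty$. The numbers $D(\varepsilon,p)$ are then computed with the new law. The corollaries refer to the uniform laws.

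A point $x\in\partial K$ is a *vertex* if its normal cone has interior points. Let $T(x)$ be the closure of $\bigcup_{r>0}r(K-x)$. For $u\in S$ interior to the normal cone, the set $T(x,u):=\{y\in T(x):\langle y,u\rangle\ge-1\}$ is compact. With infima over all such pairs $(x,u)$, put
$$\gamma:=\inf\frac{Q_m(T(x,u))}{Q_m(K_0)}\ \text{ in (I.1)},\qquad
\gamma:=\inf\frac{H_{d-1}(T(x,u)\cap\partial T(x))}{H_{d-1}(\partial K)}\ \text{ in (I.2)}.$$
If there is no vertex, $\gamma=\infty$.

**Corollary 1.** *In (I.1) and (I.2), for every convex body $K$ one has $\gamma>0$ and*
$$\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{1/m}\Delta_n=\gamma^{-1/m}\quad\text{almost surely.}$$
*The right side is positive if and only if $K$ has a vertex.*

For uniform points in $[0,1]^d$ the right side equals $(d!)^{1/d}/\sqrt d$.

Now let $\partial K$ be of class $C^2$. Its curvature may vanish somewhere. At a point $x$ with positive principal curvatures $\kappa_i$, consider the ellipsoid $I(x):=\{z:\sum\kappa_iz_i^2\le2\}$ in the tangent space. With infima over these points, put
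$$(\beta,\tilde\gamma):=\begin{cases}
\big(\frac{d+1}2,\ \frac2{d+1}\inf \mathrm{Leb}(I(x))/\mathrm{Leb}(K_0)\big)&\text{in (I.1) with }m=d,\\[2pt]
\big(\frac m2,\ \inf Q_m(I(x))/Q_m(K_0)\big)&\text{in (I.1) with }m<d,\\[2pt]
\big(\frac{d-1}2,\ \inf\mathrm{Leb}(I(x))/H_{d-1}(\partial K)\big)&\text{in (I.2).}
\end{cases}$$

**Corollary 2.** *In (I.1) and (I.2), if $\partial K$ is of class $C^2$, then*
$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/\beta}\Delta_n=\Big(\frac{d-1}{2\beta\tilde\gamma}\Big)^{1/\beta}\quad\text{almost surely.}$$

In (I.2) this is the constant of Glasauer and Schneider (1996). No novelty is claimed for the value of this constant when the observations are points.

## 3. Extension to Problem II

Again there are two schemes.

**(II.1)** Let $1\le m\le d-1$. The observations are independent, uniformly distributed linear subspaces $F_i$ of codimension $m$, and $\hat K_n:=\bigcap_{i\le n}(K+F_i^\perp)$. This is the largest set with the same projections onto $F_1,\dots,F_n$ as $K$.

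**(II.2)** The observations are independent uniform vectors $U_i\in S$, and $\hat K_n:=\bigcap_{i\le n}\{x:\langle x,U_i\rangle\le h(K,U_i)\}$. Here $m:=d-1$.

Let $x_\varepsilon(u)$ be the positive multiple of $u\in S$ at distance $\varepsilon$ from $K$. Now $E_\varepsilon(u)$ denotes the event that $\langle x_\varepsilon(u),s\rangle\ge h(K,s)$ for some $s\in F_1\cap S$, or for $s=U_1$, respectively. Define $D$, $W$ and $\psi$ with these events.

**Theorem 3.** *Theorems 1 and 2 hold in (II.1) and (II.2) for every convex body $K$.*

Let $\omega_j:=2\pi^{j/2}/\Gamma(j/2)$. Put $\alpha:=\omega_{d-m}/\omega_d$ in (II.1) and $\alpha:=1/\omega_d$ in (II.2). Write $Q'_m$ and $\mu'_m$ for $Q_m$ and $\mu_m$ formed within a hyperplane. A *facet* is a face of dimension $d-1$.

**Corollary 3.** [a] *In (II.1) and (II.2), the limit formula of Corollary 1 holds for every convex body $K$, with*
$$\gamma:=\alpha\inf Q'_m((\Phi-y)^\circ)\in(0,\infty].$$
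*The infimum is over all facets $\Phi$ and their relative interior points $y$, and the polar is taken within the hyperplane of $\Phi-y$. The limit superior is positive if and only if $K$ has a facet.*

[b] *If $h(K,\cdot)$ is of class $C^2$ on $\mathbb R^d\setminus\{0\}$, the limit formula of Corollary 2 holds with $\beta:=m/2$ and $\tilde\gamma:=\alpha\inf Q'_m(I(\nu))$. Here $I(\nu):=\{z\in\nu^\perp:\sum r_iz_i^2\le2\}$, and $\nu$ runs through the unit normals at which all principal radii of curvature $r_i$ are positive.*

## 4. Proofs

The four schemes are treated together, so Theorem 3 is proved along with Theorems 1 and 2. Positive constants $c,C$ may depend on $K$, the scheme and parameters that have been fixed. The symbol $\asymp$ means equality up to such factors. For standard facts from convexity see Schneider (1993).

By John's theorem, every convex body $A$ satisfies $z+J\subset A\subset z+dJ$ for a point $z$ and a centred ellipsoid $J$. We call the semi-axes $a_1\ge\dots\ge a_d$ of $J$ the semi-axes of $A$. If $A'\subset A$, then $a_i(A')\le d\,a_i(A)$. Moreover,
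$$Q_k(A)\asymp a_1\cdots a_k,\qquad \mathrm{Leb}(\pi A)\le CQ_k(A),\qquad \mathbf P\{\mathrm{Leb}(\pi A)\le tQ_k(A)\}\le Ct^{1/2}.\tag2$$
Indeed, up to a constant $\mathrm{Leb}(\pi J)$ lies between $\zeta a_1\cdots a_k$ and $a_1\cdots a_k$, where $\zeta$ is the Jacobian of $\pi$ on the span of the first $k$ axes. If $Y$ is a standard Gaussian $k\times d$ matrix with first $k$ columns $Y_1$, then $\zeta$ has the law of $|\det Y_1|/\det(YY^\top)^{1/2}$. As $|\det Y_1|$ is a product of independent chi variables, Hölder's inequality gives $\mathbb E\zeta^{-1/2}<\infty$. This proves (2).

**Lemma 1.** *Let $A$ be a convex body with $Q_k(A)\le q$, let $0<\eta\le1$, and put $v_0:=d(d+3)$. There is a box $M$ with $Q_k(M)\le C\eta^{-v_0}q$ that contains every convex body $A'$ satisfying $Q_k(A')\le q$ and $\mu_k([A]\cap[A'])\ge\eta q$.*

*Proof of Lemma 1.* We may assume that $J\subset A\subset dJ$ and $Q_k(A)\ge\eta q$. Since $\mu_k([A]\cap[A'])=\mathbb E\,\mathrm{Leb}(\pi A\cap\pi A')$, it follows from (2) that
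$$\Omega:=\{\pi:\mathrm{Leb}(\pi A\cap\pi A')\ge\eta q/2\}$$
has probability at least $c\eta$.

The volume of a $k$-dimensional convex body is, within a factor $k$, its longest chord in a given direction times the volume of its projection along that direction. Apply this to $\pi A\cap\pi A'\subset\pi A'$, whose volume ratio is at least $c\eta$ on $\Omega$. We obtain $\pi A'-\pi A'\subset C\eta^{-1}(\pi A-\pi A)$. As $\pi A'$ meets $\pi A$, this gives $\pi A'\subset C\eta^{-1}\pi J$ on $\Omega$.

Let $x\in A'$ and $J_x:=\mathrm{conv}(J\cup\{x\})$. Then $\mathrm{Leb}(\pi J_x)\le C\eta^{-k}q$ on $\Omega$. By (2), some $\pi\in\Omega$ satisfies $\mathrm{Leb}(\pi J_x)\ge c\eta^2Q_k(J_x)$. Therefore
$$Q_k(J_x)\le C\eta^{-k-2}q\le C\eta^{-k-3}a_1\cdots a_k.$$
Use coordinates along the axes $e_l$ of $J$, and let $i':=\min(i,k)$. The simplex with vertices $0$, $x$ and $a_le_l$ ($l\le k$, $l\ne i'$) lies in $J_x$. Its $k$-volume is at least $|x_i|a_1\cdots a_k/(k!\,a_{i'})$. Hence $|x_i|\le C\eta^{-k-3}a_{i'}$ for all $i$. These inequalities define the required box. ∎

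**Lemma 2.** *For $\delta>0$, the convex bodies contained in a convex body $M$ can be divided into at most $N(\delta,d)$ classes such that, for each class $\mathcal A$ and each $A\in\mathcal A$,*
$$\mu_k\Big([A]\setminus\bigcap_{A'\in\mathcal A}[A']\Big)\le\delta Q_k(M).$$

*Proof of Lemma 2.* Assume $J\subset M\subset dJ$. Apply Blaschke's selection theorem after mapping $J$ to the unit ball. This gives $N(\delta',d)$ classes within each of which $A\subset A'+\delta'J$ for all $A,A'$.

If $y+\delta'\pi J\subset\pi A$, comparison of support functions shows that $y\in\pi A'$ for every $A'$ in the class of $A$. The remaining points of $\pi A$ have measure at most $C\delta'\mathrm{Leb}(\pi J)$. Indeed, in coordinates where $\pi J$ is the unit ball, they form the inner $\delta'$-layer of a convex subset of $B(0,d)$. Take expectations and put $\delta'=\delta/C$. ∎

Next we describe all schemes by caps of one body. Let $L:=K$ in Problem I, and let $L$ be the polar body $K^*$ in Problem II. Choose $\rho,R$ such that $K$ and $K^*$ both lie between $B(0,\rho)$ and $B(0,R)$.

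For $0<w\le\rho/2$ let $\Lambda(u,w)$ be the convex cone spanned by the cap $L(u,w)$. Define $E(u,w)$ as the event that

- $G_1$ meets $L(u,w)$, in (I.1);
- $X_1$ or $U_1$ lies in $\Lambda(u,w)$, in (I.2) or (II.2);
- $F_1\cap\Lambda(u,w)\ne\{0\}$, in (II.1).

In Problem I we have $E_\varepsilon(u)=E(u,w(u,\varepsilon))$ with $w(u,\varepsilon):=\varepsilon$.

In Problem II, $\Delta_n>\varepsilon$ holds exactly if some $x_\varepsilon(u)$ satisfies strictly all the inequalities $\langle x,s\rangle\le h(K,s)$, $s\in S$, that define $\hat K_n$. For such a point is interior to $\hat K_n$. Conversely, a point of $\hat K_n$ at distance greater than $\varepsilon$ from $K$ can be moved towards $0$. Thus (1) holds.

The cone $\{s:\langle x,s\rangle\ge h(K,s)\}$ is spanned by $\{s\in K^*:\langle x,s\rangle\ge1\}$. So again $E_\varepsilon(u)=E(u,w(u,\varepsilon))$, now with $w(u,\varepsilon):=1/r_0-1/|x_\varepsilon(u)|$, where $r_0u\in\partial K$. The distance from $ru$ to $K$ is convex and $1$-Lipschitz in $r$, and it is at least $(r-r_0)\rho/R$. Its difference quotients on $[r_0,\infty)$ therefore lie in $[\rho/R,1]$. Hence in all schemes, with $w(u,0)=0$ and $\varepsilon_0$ small,
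$$w(u,\varepsilon)-w(u,\varepsilon')\asymp\varepsilon-\varepsilon'\qquad(0\le\varepsilon'<\varepsilon\le\varepsilon_0).\tag3$$

Two further facts will be used. First, $x\mapsto x/|x|$ is a bi-Lipschitz map from $\partial L$ onto $S$ (Dümbgen and Walther 1996, Lemma 2). So $X_1/|X_1|$ has a density on $S$ bounded away from $0$ and $\infty$.

Second, for $u\in S$ the trace of $F_1$, or of the ray through $U_1$, on the hyperplane $u+u^\perp$ has density
$$\alpha(1+r^2)^{-d/2}\tag4$$
with respect to $\mu'_m$, where $r$ is its distance from $u$. For $U_1$ this is the Jacobian of central projection. For $F_1$ it follows from rotational symmetry and the fact that $(1+r^2)^{-1}$ has the $\mathrm{Beta}((d-m)/2,m/2)$ law.

**Lemma 3.** [a] $\mathbf P(E(u,w))\asymp Q_m(L(u,w))\ge c\,w^{m-1}\operatorname{diam}L(u,w)$.

[b] *For a suitable $k$ one can attach to each $E=E(u,w)$ a convex body $A$, increasing in $w$, such that $\mathbf P(E)\asymp Q_k(A)$ and*
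$$\mathbf P(E\cap E')\le C\mu_k([A]\cap[A'])+C\mu_k([A]\cap[-A']),$$
$$\mathbf P\Big(E\setminus\bigcap_iE_i\Big)\le C\mu_k\Big([A]\setminus\bigcap_i[A_i]\Big)$$
*for arbitrary events $E',E_i$ of this form with attached bodies $A',A_i$.*

All these events are closed sets, so arbitrary intersections of them are measurable.

*Proof of Lemma 3.* [a] Shrink $B(0,\rho)$ towards a maximizer of $\langle\cdot,u\rangle$ in $L$. This shows that the cap contains a ball of radius $cw$ and that its base contains a $(d-1)$-dimensional ball of radius $cw$. The inequality now follows from (2).

The equivalence is immediate in (I.1). In the other schemes $m\le d-1$, and the base spans $\Lambda(u,w)$. By (4), the probability is comparable to $Q'_m$ of the base. Every point of the cap is $\tau y$ with $y$ in the base and $1\le\tau\le1+2w/\rho$, so it lies within distance $Cw$ of the base. Thus the first $d-1$ semi-axes of the cap are comparable to those of the base, and (2) applies.

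[b] In (I.1) take $k=m$ and $A=L(u,w)$. Otherwise take $A=\Lambda(u,w)\cap B(0,1)$. In (I.2) and (II.2) the assertions are then clear with $k=d$.

In (II.1) let $k=m+1$. Choose $V$ uniformly in $F_1\cap S$, and independently $\tau\in(0,1)$ with density $k\tau^{k-1}$. The law of the flat $G:=\{y\in F_1:\langle y,V\rangle=\tau\}$ is the normalized restriction of $\mu_k$ to $[B(0,1)]$. If $G$ meets $A$, then $E$ occurs. Conversely, given $F_1$ and $y,y'\in F_1\cap S$ with $\langle y,y'\rangle\ge0$, the flat $G$ meets both segments from $0$ to $y$ and to $y'$ with probability at least $c$. Taking $y=y'$ gives the first and third assertions. The second follows on replacing $y'$ by $-y'$ if necessary. ∎

**Lemma 4.** *There is $v=v(d)$ with the following properties.*

[a] *Fix $b\ge1$. Let $E_i=E(u_i,w_i)$, $1\le i\le N$, be $p$-separated, with $bw_i\le\rho/2$. Put $E_i^+:=E(u_i,bw_i)$. Then for all $i$ and $\eta\in(0,1]$,*
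$$\#\{l:\mathbf P(E_i^+\cap E_l^+)\ge\eta p\}\le C\eta^{-v}.$$

[b] $D(\varepsilon,p)\le C\max\{1,p^{-v-1}\}$.

[c] *Fix $\delta>0$, and let $E=E(u,w)$ have probability at most $p$. There is a list of at most $C$ events such that each $E'=E(u',w')$ with $\mathbf P(E')\le p$ and $\mathbf P(E\cap E')\ge p/4$ contains a listed event of probability at least $\mathbf P(E')-\delta p$.*

*Proof of Lemma 4.* [a] The cap $L(u,bw)$ lies in a homothetic copy of $L(u,w)$ with ratio $b$. Hence $\mathbf P(E_l^+)\le Cp$. By Lemmas 3[b] and 1, the bodies attached to the events $E_l^+$ being counted lie in $M$ or $-M$, where $M$ is a box with $Q_k(M)\le C\eta^{-v_0}p$. So do the smaller bodies $A_l$ attached to $E_l$. It suffices to count those in $M$. Let $M_0$ be the centred translate of $M$, and put $\delta:=\eta^{v_0}$.

Dilate a simplex of maximal volume in $A_l$ by the factor $-d$ about its centroid. The resulting simplex $\Sigma$ contains $A_l$, lies in a fixed dilate of $M$, and satisfies $Q_k(\Sigma)\le Cp$. Round its vertices to a grid whose cells are translates of $\delta M_0$, and let $\Sigma'$ be their convex hull. Then
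$$A_l\subset M':=\Sigma'+\delta M_0\subset\Sigma+2\delta M_0.$$
Expanding $\mathrm{Leb}(\pi\Sigma+2\delta\pi M_0)$ in mixed volumes and using their monotonicity gives
$$Q_k(M')\le Q_k(\Sigma)+C\delta Q_k(M)\le Cp.$$

There are at most $C\delta^{-d(d+1)}$ possible sets $M'$. Apply Lemma 2 to each, with a small fixed parameter. By Lemma 3[b], two events whose bodies are in the same class have a symmetric difference of probability at most $p/2$. So each $M'$ accounts for at most $C$ indices, and we may take $v=v_0d(d+1)$.

[b] At most one member of a $p$-separated family has probability at most $p/4$. For the other $N$ members, the Cauchy–Schwarz inequality and [a] give
$$(Np/4)^2\le\sum_{i,l}\mathbf P(E_i\cap E_l)\le N(N\eta p+C\eta^{-v}p).$$
Choose $\eta=\min\{p,1\}/32$.

[c] The bodies attached to the events $E'$ lie in $M$ or $-M$, where now $Q_k(M)\le Cp$. Divide them into classes by Lemma 2, list the intersection of the events in each class, and use Lemma 3[b]. ∎

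The next lemma converts the polynomial bound in Lemma 4[a] into a lower bound with the correct exponent.

**Lemma 5.** *For $\lambda>1$ there is $p_0>0$ with the following property. Let $E_1,\dots,E_N$ be events of probability at most $p\le p_0$, and suppose that $\#\{l:\mathbf P(E_i\cap E_l)\ge\eta p\}\le C_1\eta^{-v}$ for all $i$ and $\eta\in(0,1]$. Put $y:=Ne^{-\lambda np}$. Then the probability that $n$ observations miss some $E_i$ is at least*
$$\max\{c\min(1,y),\ 1-Cy^{-1/(v+1)}\},$$
*where $c,C$ depend only on $\lambda,C_1,v$.*

*Proof of Lemma 5.* Let $\lambda':=(1+\lambda)/2$, and define $p_0$ by $(1-p_0)^{-2}=\lambda'$. Put
$$Y:=\frac1N\sum_i\frac{1\{E_i\text{ is missed}\}}{(1-\mathbf P(E_i))^n},$$
so that $\mathbb EY=1$. Since $1-\mathbf P(E_i\cup E_l)\le(1-\mathbf P(E_i))(1-\mathbf P(E_l))+\mathbf P(E_i\cap E_l)$,
$$\mathbb EY^2\le N^{-2}\sum_{i,l}\exp(\lambda'n\mathbf P(E_i\cap E_l)).$$
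For $\tau\in(0,1]$ split the sum according to whether $\mathbf P(E_i\cap E_l)<\eta p$, where $\eta:=\tau/(1+\lambda'np)$. This gives
$$\mathbb EY^2\le e^\tau+C_1\tau^{-v}(1+\lambda'np)^ve^{\lambda'np}/N\le1+2\tau+C\tau^{-v}/y.$$
The first bound follows from $\mathbf P\{Y>0\}\ge1/\mathbb EY^2$ with $\tau=1$. The second is trivial for $y<1$. For $y\ge1$ it follows from Chebyshev's inequality with $\tau=y^{-1/(v+1)}$. ∎

*Proof of Theorem 1.* Let $p_*(\varepsilon):=\inf_u\mathbf P(E_\varepsilon(u))$. This function is non-decreasing, and $p_*(\varepsilon)\ge c\varepsilon^m$ by Lemma 3[a]. It tends to $0$ with $\varepsilon$, because the caps in the direction of a point of $L$ of maximal norm shrink to that point. Also $W(\varepsilon,t)\ge e^{-tp_*(\varepsilon)}$.

Let $\varepsilon$ be so small that $p_*(\varepsilon)<p_0$. Then $D(\varepsilon,p_0)\ge1$, and Lemma 4[b] gives
$$W(\varepsilon,\lambda n)\le C\sup_{p\le p_0}D(\varepsilon,p)e^{-\lambda np}.$$
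The lower bound in [a], and part [b], now follow from (1), Lemma 4[a] with $b=1$, and Lemma 5.

For the upper bound we may assume $np_*(\varepsilon)\ge1$, since otherwise $W(\varepsilon,n/\lambda)\ge e^{-1}$. Choose $\theta<1$ with $2\theta-1>1/\lambda$. For $l\ge1$ put $p_l:=\theta^{-l}p_*(\varepsilon)$, and say that $E_\varepsilon(u)$ has level $l$ if its probability lies in $[\theta p_l,p_l]$.

Take a maximal $p_l$-separated family of events of level $l$. Every event of level $l$ differs from some member by probability at most $p_l/2$, and hence overlaps it in probability at least $p_l/4$. Lemma 4[c] with $\delta=1-\theta$ provides at most $CD(\varepsilon,p_l)$ events of probability at least $(2\theta-1)p_l$ such that each event of level $l$ contains one of them. Consequently
$$\mathbf P\{\Delta_n>\varepsilon\}\le C\sum_{l\ge1}D(\varepsilon,p_l)e^{-(2\theta-1)np_l}\le CW(\varepsilon,n/\lambda)\sum_{l\ge1}\exp\big(-(2\theta-1-1/\lambda)\theta^{-l}\big).$$
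The last series converges. ∎

Theorem 2 requires us to trade a small change of $n$ for a small change of $\varepsilon$. Making a cap thinner need not reduce its probability appreciably. The following lemma shows that in this case tilting the cap does.

**Lemma 6.** *For $\theta\in(0,1)$ there are $\delta\in(0,1)$ and $b\ge1$ such that, for small $\varepsilon$ and every $u\in S$, some $u'\in S$ satisfies*
$$E_{\theta\varepsilon}(u')\subset E(u,b\,w(u,\varepsilon)),\qquad\mathbf P(E_{\theta\varepsilon}(u'))\le(1-\delta)\mathbf P(E_\varepsilon(u)).$$

*Proof of Lemma 6.* Write $w:=w(u,\varepsilon)$, $A_s:=L(u,sw)$ and $\ell:=\operatorname{diam}A_1$. By (3) there are constants $\sigma\in(0,1)$ and $C_0$ such that $w(u,\theta\varepsilon)\le(1-\sigma)w$ and $w(u',\theta\varepsilon)\le C_0w$ for all $u'$. Put $b:=2+4C_0$. Let $\tau\le\sigma^2/4$ be a small positive constant, to be fixed in Case 1.

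*Case 1: $d_H(A_1,A_{1-\sigma})<\tau\ell$.* Then $\sigma w\le\tau\ell$. The support function of $A_s$ is concave in $s$. Hence a point $y\in L$ with $h(L,u)-\langle y,u\rangle=sw$ lies within distance $s\tau\ell/\sigma$ of $A_1$.

Choose $x_0,x_1\in A_1$ with $x_1-x_0=\ell\xi$ and $\xi\in S$. Put
$$\tilde u:=u+\tau^{-1/2}(w/\ell)\xi,\qquad u':=\tilde u/|\tilde u|.$$
Note that $|\tilde u-u|\le\sqrt\tau/\sigma\le1/2$. Let $y\in A':=L(u',C_0w)$, with $s$ as above. Then $\langle x_1-y,\tilde u\rangle\le2C_0w$, which implies
$$s+\tau^{-1/2}\langle x_1-y,\xi\rangle/\ell\le1+2C_0.$$
Since $x_1$ maximizes $\langle\cdot,\xi\rangle$ on $A_1$, we have $\langle x_1-y,\xi\rangle\ge-s\tau\ell/\sigma$. Therefore
$$s\le b,\qquad\langle x_1-y,\xi\rangle\le b\sqrt\tau\,\ell,\qquad|y-x_0|\le(1+b\sqrt\tau)\ell.$$
It follows that
$$|y-x_1|^2=|y-x_0|^2-\ell^2+2\ell\langle x_1-y,\xi\rangle\le C\sqrt\tau\,\ell^2,$$
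with $C$ independent of $\tau$.

Thus $A'\subset A_b$ and $\operatorname{diam}A'\le C\tau^{1/4}\ell$. So $a_i(A')\le Ca_i(A_1)$ for all $i$, and $a_1(A')\le C\tau^{1/4}a_1(A_1)$. By (2) and Lemma 3[a], $\mathbf P(E_{\theta\varepsilon}(u'))\le C\tau^{1/4}\mathbf P(E_\varepsilon(u))$. Fix $\tau$ so that this factor is at most $1/2$.

*Case 2: $d_H(A_1,A_{1-\sigma})\ge\tau\ell$.* We take $u'=u$ and use the following fact. If $M'\subset M$ are convex bodies in a space of dimension at least $m$, then
$$d_H(M,M')\ge\tau'\operatorname{diam}M\quad\Longrightarrow\quad\mu_m([M]\setminus[M'])\ge c(\tau')Q_m(M).\tag5$$

To prove (5), choose $y\in M$ and a unit vector $\xi$ with $\langle y-z,\xi\rangle\ge\tau'\operatorname{diam}M$ for all $z\in M'$. Let $M'':=y+(\tau'/2)(M-y)\subset M$. Whenever $|\xi-\pi\xi|<\tau'/2$, the sets $\pi M''$ and $\pi M'$ are disjoint. These $\pi$ have a positive probability depending only on $\tau'$ and the dimensions. By (2), at least half of them satisfy $\mathrm{Leb}(\pi M'')\ge c(\tau')Q_m(M)$. This proves (5).

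In (I.1), apply (5) to $A_{1-\sigma}\subset A_1$. In the other schemes, apply it to the central projections of these caps onto $u+u^\perp$. To check the hypothesis, note that the distance to $A_{1-\sigma}$ attains its maximum over $A_1$ at an extreme point, which lies in $\partial L$. Central projection is bi-Lipschitz on $\partial L\cap A_1$, uniformly in $u$ and $w$. Each cap has the same image as its intersection with $\partial L$. So the hypothesis holds with $\tau'=c\tau$.

Using (4) where needed, we obtain $\mathbf P(E(u,w)\setminus E(u,(1-\sigma)w))\ge c\,\mathbf P(E(u,w))$ in every scheme. ∎

*Proof of Theorem 2.* The properties of $p_*$ and Lemma 4[b] show that $0<\psi(t)\to0$. As $D$ is integer-valued,
$$W(\varepsilon,\kappa t)\le W(\varepsilon,t)^\kappa\qquad(\kappa\ge1).\tag6$$
Further, if $W(\varepsilon,t)\ge1/\log t$, there is a $p$-separated family of $N$ events $E_\varepsilon(u_i)$ with
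$$Ne^{-tp}\ge1/(2\log t),\qquad p\le C(\log t)/t.\tag7$$
The second inequality follows from the first and Lemma 4[b].

*Step 1: for each $\lambda>1$, almost surely $\Delta_n\le\psi(n/\lambda)$ for all large $n$.* Let $\kappa^3=\lambda$. For large $l$ let $I_l$ be the set of integers in $[\kappa^l,\kappa^{l+1})$. Put $n_l:=\min I_l$ and $\delta_l:=\min_{n\in I_l}\psi(n/\lambda)$.

For $\varepsilon$ slightly larger than $\delta_l$, some $n\in I_l$ satisfies $W(\varepsilon,n/\lambda)\le C/l$. Since $n_l/\kappa\ge\kappa n/\lambda$, Theorem 1[a] and (6) give $\mathbf P\{\Delta_{n_l}>\varepsilon\}\le Cl^{-\kappa}$. Let $\varepsilon\downarrow\delta_l$. The claim follows from the Borel–Cantelli lemma, because $\Delta_n$ is non-increasing.

*Step 2: for each $\lambda>1$, almost surely $\limsup\Delta_n/\psi(\lambda n)\ge1$.* Now let $\kappa^2=\lambda$ and $n_l:=\lceil\exp(l^\kappa)\rceil$. Choose $\delta_l\ge(1-1/l)\psi(\lambda n_l)$ and a family satisfying (7) for $\varepsilon=\delta_l$ and $t=\lambda n_l$, with parameters $N_l,p_l$. Then
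$$N_le^{-\kappa n_lp_l}\ge(N_le^{-\lambda n_lp_l})^{1/\kappa}\ge c/l.$$
By Lemmas 4[a] and 5, for large $l$ the observations with indices in $(n_{l-1},n_l]$ miss a member of this family with probability at least $c/l$. These blocks are independent, so almost surely this happens infinitely often.

The first member missed is determined by the block alone. The probability that it occurs for one of the earlier observations is thus at most $n_{l-1}p_l\le Cn_{l-1}(\log n_l)/n_l$, which is summable. By (1), almost surely $\Delta_{n_l}>\delta_l$ infinitely often.

*Step 3: for each $\theta\in(0,1)$ there is $\lambda>1$ with $\psi(\lambda t)\ge\theta\psi(t)$ for large $t$.* Take $\delta,b$ from Lemma 6, and choose $\lambda>1$ with $\kappa:=\lambda^4(1-\delta)<1$. Suppose that $W(\varepsilon,t)\ge1/\log t$.

Take a family as in (7), and replace each member by the event provided by Lemma 6. The new events have probability at most $(1-\delta)p$. By Lemma 4[a] they satisfy the overlap condition of Lemma 5. With $n:=\lceil\lambda^2t\rceil$, Theorem 1[a] and Lemma 5 yield
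$$CW(\theta\varepsilon,\lambda t)\ge\mathbf P\{\Delta_n>\theta\varepsilon\}\ge c\min\{1,Ne^{-\kappa tp}\}\ge c(2\log t)^{-\kappa}.$$
For large $t$ this implies $W(\theta\varepsilon,\lambda t)\ge1/\log(\lambda t)$, as required.

The three steps show that $\theta\le\limsup\Delta_n/\psi(n)\le1/\theta$ almost surely. Let $\theta\uparrow1$. ∎

For the corollaries we need one more counting estimate.

**Lemma 7.** [a] *Let $\operatorname{diam}L(u,w)\le\ell$, $0<w'\le w$ and $|u-u'|\le w'/(2\ell)$. Then $L(u,w)$ contains every maximizer of $\langle\cdot,u'\rangle$ in $L$, and $L(u,w'/2)\subset L(u',w')$.*

[b] *Suppose that the caps belonging to events $E_\varepsilon(u)$ of probability at most $p$ have diameter at most $\ell$. Then $D(\varepsilon,p)\le C(\ell/\varepsilon)^{d-1}(p/p_*(c\varepsilon))^v$.*

*Proof of Lemma 7.* [a] Let $x,x'$ be maximizers for $u,u'$. If $x'\notin L(u,w)$, the segment between them crosses the base of this cap at a point $z$. Then $\langle z-x,u'\rangle\ge0$ and $\langle z-x,u\rangle=-w$. This gives $w\le\ell|u-u'|$, a contradiction. For $y\in L(u,w'/2)$ it follows that $\langle x'-y,u'\rangle\le w'/2+\ell|u-u'|\le w'$.

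[b] Put $w':=\inf_uw(u,\varepsilon)\asymp\varepsilon$. We may assume $D(\varepsilon,p)\ge1$, so that $\ell\ge w'$. Cover $S$ by $C(\ell/\varepsilon)^{d-1}$ sets of diameter at most $w'/(2\ell)$. By [a] and (3), members of a $p$-separated family whose directions lie in the same set overlap in probability at least $p_*(c\varepsilon)$. Apply Lemma 4[a]. ∎

*Proof of Corollaries 1 and 3[a].* By Lemma 3[a], we may use Lemma 7[b] with $\ell=Cp/\varepsilon^{m-1}$. Hence $D(\varepsilon,p)\le C(p/\varepsilon^m)^{v+d-1}$. For fixed $\delta\in(0,1)$ and $t\varepsilon^m\ge1$ this gives
$$e^{-tp_*(\varepsilon)}\le W(\varepsilon,t)\le Ce^{-(1-\delta)tp_*(\varepsilon)}.$$
It suffices to prove that $p_*(\varepsilon)/\varepsilon^m\to\gamma$. For then $\gamma>0$ and $t\psi(t)^m/\log\log t\to1/\gamma$, so that Theorem 2 applies.

Let $\varepsilon_i\to0$ and $u_i\to u$. Suppose first that $\mathbf P(E_{\varepsilon_i}(u_i))/\varepsilon_i^m$ is bounded. By Lemma 3[a] the corresponding caps have diameter $O(\varepsilon_i)$, so a subsequence shrinks to a point $x$. By Lemma 7[a], $x$ maximizes $\langle\cdot,u'\rangle$ in $L$ for all $u'$ near $u$. Thus $x$ is a vertex of $L$, and $u$ is interior to its normal cone.

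By compactness, it remains to show that for every such $u$, and arbitrary $u_i\to u$ and $\varepsilon_i\to0$, the ratio converges to the corresponding expression in the definition of $\gamma$.

In Problem I, for large $i$,
$$(K(u_i,\varepsilon_i)-x)/\varepsilon_i=\{y\in(K-x)/\varepsilon_i:\langle y,u_i\rangle\ge-1\}.$$
These bodies converge to $T(x,u)$, and their bases converge to its base. The claim follows from the continuity of $Q_m$ and of surface area.

In Problem II, the normal cones at the vertices of $K^*$ are exactly the cones spanned by the facets of $K$. So the ray through $u$ meets a facet $\Phi$ in a relative interior point $y$. Let $\nu$ be the outer unit normal of $\Phi$. For large $i$ we have $x_{\varepsilon_i}(u_i)=y_i+\varepsilon_i\nu$ with $y_i\in\Phi$ and $y_i\to y$.

The relevant cone is $\{s:h(K-y_i,s)\le\varepsilon_i\langle\nu,s\rangle\}$. Its section by $\nu+\nu^\perp$ is $\nu+\varepsilon_iM_i$, where
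$$M_i=\{z\in\nu^\perp:\langle x'-y_i,z\rangle\le1+\langle y_i-x',\nu\rangle/\varepsilon_i\ \text{ for all }x'\in K\}.$$
Now $M_i\subset(\Phi-y_i)^\circ$. In particular the section is bounded, and it spans the cone.

If $z$ is a relative interior point of $(\Phi-y)^\circ$, the points $x'\in K$ with $\langle x'-y_i,z\rangle>1$ stay a fixed distance below the hyperplane of $\Phi$ for large $i$. Hence eventually $z\in M_i$. Thus $M_i\to(\Phi-y)^\circ$, and by (4) the ratio converges to $\alpha Q'_m((\Phi-y)^\circ)$. ∎

For the cube in the introduction, $Q'_1((\Phi-y)^\circ)$ is convex in $y$, because the radial function of $\Phi-y$ is concave in $y$. Its minimum $8\sqrt2/\pi$ is therefore attained at the centre of the square $\Phi$. Since $\alpha=1/2$, we get $\gamma=4\sqrt2/\pi$.

*Proof of Corollaries 2 and 3[b].* In Problem I, index the events by $x\in\partial K$, with $u$ the normal at $x$. Uniformly in $x$, the boundary is locally the graph of $\frac12\sum\kappa_iz_i^2+o(|z|^2)$.

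In Problem II, index them by $\nu\in S$ through the point $\nabla h(K,\nu)+\varepsilon\nu$. Then $\nu+z$, with $z\in\nu^\perp$, lies in the relevant cone if and only if
$$h(K,\nu+z)-h(K,\nu)-\langle\nabla h(K,\nu),z\rangle\le\varepsilon.$$
The left side is $\frac12\sum r_iz_i^2+o(|z|^2)$, uniformly in $\nu$.

Let the index converge while $\varepsilon\to0$, and rescale the base of the cap, or the section of the cone, by $\varepsilon^{-1/2}$. If the limiting quadratic form is positive definite, these convex sets converge to the ellipsoid $I$. The cap then has diameter $O(\sqrt\varepsilon)$, and its probability divided by $\varepsilon^\beta$ tends to the expression in the definition of $\tilde\gamma$. For $m=d$ this uses
$$\int_I\Big(1-\tfrac12\sum\kappa_iz_i^2\Big)dz=\frac{2\,\mathrm{Leb}(I)}{d+1}.$$
If the form is degenerate, the rescaled sets eventually contain any compact subset of the interior of the unbounded set $I$. The ratio then tends to infinity.

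Positive definite forms do occur. In Problem I take a point of maximal norm. In Problem II use $\int_S\prod r_i=H_{d-1}(\partial K)>0$. By compactness,
$$p_*(\varepsilon)/\varepsilon^\beta\to\tilde\gamma\in(0,\infty),$$
and for fixed $b$ the caps of probability at most $b\varepsilon^\beta$ have diameter $O(\sqrt\varepsilon)$. Lemma 7[b] gives
$$D(\varepsilon,p)\le C(b)\,\varepsilon^{-(d-1)/2}\qquad(p\le b\varepsilon^\beta).\tag8$$

For a lower bound, fix a small $\delta>0$. On some open set of indices, for small $\varepsilon$, all probabilities lie between $(\tilde\gamma-\delta)\varepsilon^\beta$ and $(\tilde\gamma+\delta)\varepsilon^\beta$. Choose $c(b)\varepsilon^{-(d-1)/2}$ indices in this set, at mutual distances at least $b\sqrt\varepsilon$. The caps, or the sections of the cones by one fixed hyperplane, have diameter at most $C\sqrt\varepsilon$. Their mutual distances are at least $(cb-C)\sqrt\varepsilon$.

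If the observations or their traces are points, the events are disjoint for large $b$. Otherwise $\beta=m/2$. Two of the sets then have $m$-dimensional projections of volume $O(\varepsilon^\beta)$. These meet only if $|\pi\xi|\le C/b$, where $\xi$ is a unit vector in a direction joining the sets. The probability of this tends to $0$ as $b\to\infty$. In either case, for large fixed $b$ the events are separated, and
$$D(\varepsilon,(\tilde\gamma+\delta)\varepsilon^\beta)\ge c\,\varepsilon^{-(d-1)/2}.\tag9$$

Now put $\varepsilon=(s\log n/n)^{1/\beta}$, so that $\varepsilon^{-(d-1)/2}=n^{(d-1)/(2\beta)+o(1)}$.

If $s\tilde\gamma>(d-1)/(2\beta)$, then $W(\varepsilon,n/\lambda)\le n^{-c}$ for $\lambda$ close to $1$ and large $n$. Here we use (8) for $p\le b\varepsilon^\beta$ and Lemma 4[b] for larger $p$, with $b$ large. If $s\tilde\gamma<(d-1)/(2\beta)$, then (9) gives $W(\varepsilon,\lambda n)\ge n^c$ for $\lambda$ close to $1$ and large $n$.

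By Theorem 1, $\mathbf P\{\Delta_n>\varepsilon\}$ in the first case and $\mathbf P\{\Delta_n\le\varepsilon\}$ in the second are bounded by a negative power of $n$. The Borel–Cantelli lemma along $n_l=\lceil\exp\sqrt l\,\rceil$ and the monotonicity of $\Delta_n$ complete the proof. ∎

## References

- BÁRÁNY, I. (1989) Intrinsic volumes and $f$-vectors of random polytopes. *Math. Ann.* **285**, 671–699.
- BÁRÁNY, I. AND LARMAN, D. G. (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35**, 274–291.
- BRÄKER, H., HSING, T. AND BINGHAM, N. H. (1998) On the Hausdorff distance between a convex set and an interior random convex hull. *Adv. Appl. Prob.* **30**, 295–316.
- BRUNEL, V.-E. (2019) Uniform behaviors of random polytopes under the Hausdorff metric. *Bernoulli* **25**, 1770–1793.
- DUDLEY, R. M. (1974) Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10**, 227–236.
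- DÜMBGEN, L. AND WALTHER, G. (1996) Rates of convergence for random approximations of convex sets. *Adv. Appl. Prob.* **28**, 384–393.
- GLASAUER, S. AND SCHNEIDER, R. (1996) Asymptotic approximation of smooth convex bodies by polytopes. *Forum Math.* **8**, 363–377.
- JANSON, S. (1987) Maximal spacings in several dimensions. *Ann. Prob.* **15**, 274–280.
- LE CAM, L. (1973) Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.
- MATTHEWS, P. (1988) Covering problems for Brownian motion on spheres. *Ann. Prob.* **16**, 189–199.
- PERES, Y. AND YANG, B. (2026) Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790.
- PROCHNO, J., SCHÜTT, C., SONNLEITNER, M. AND WERNER, E. M. (2025) Random approximation of convex bodies in Hausdorff metric. *Math. Ann.*; arXiv:2404.02870.
- SCHNEIDER, R. (1993) *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, Cambridge.
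- SMALL, C. G. (1991) Reconstructing convex bodies from random projected images. *Canadian J. Statist.* **19**, 341–347.
- SONNLEITNER, M. (2025) A limit theorem for Hausdorff approximation by random inscribed polytopes. arXiv:2508.16442.
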